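# The Holonomy of Multi-Speed Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-speed diffusion model noises different parts of its input at different rates. We ask what happens to a sample that is encoded with one choice of speeds and decoded with another. Such a round trip preserves the data distribution but can move individual samples. With one speed per coordinate, we determine what repeated round trips can approximate, for every bounded distribution in dimension at least five whose correlation graph is connected. There are two cases: all odd measure-preserving maps if the distribution is centrally symmetric, and all measure-preserving maps otherwise. With general diffusion matrices, the same classification covers every non-constant bounded distribution in these dimensions. Under explicit moment conditions, two speeds already give all measure-preserving maps.

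## 1. Introduction

The probability flow of a diffusion model assigns a latent code to each sample. Song et al. [2] observed that, once the forward process is fixed, the data distribution determines this code. With isotropic noise, changing the schedule between given noise levels only reparametrizes time, so the code stays the same.

Batzolis, Stanczuk, Schönlieb and Etmann [1] introduced *multi-speed diffusion*, in which a target $x$ and a condition $y$ are noised at separate rates. Their likelihood bound also allows a general diffusion matrix. Later models give separate noise levels to tokens [3], image regions [4] or representations [5]. In these models, many different paths join the same two noise levels.

We ask **which properties of the latent code survive a change of speeds.** Encoding along one path and decoding along another gives a measure-preserving map, and the surviving properties are the invariants of the group these maps generate. In geometric terms, this is the holonomy group of the probability flow.

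**We prove the following.**

1. The code is independent of the speeds exactly when the parts of the input are independent.
2. With one speed per coordinate and a connected correlation graph, central symmetry is the only obstruction to approximating every measure-preserving map. With general diffusion matrices, the condition on the graph is unnecessary. Neither statement needs a genericity assumption.
3. The two speeds of [1] suffice under explicit conditions on second and third moments.
4. In the settings of 2 and 3, no non-constant statistic of finitely many codes is schedule-independent. Round trips can also bring the encoder arbitrarily close to optimal transport.

## 2. Notation

- **Data.** $Z\in\mathbb R^n$ is bounded and centred, with covariance $\Sigma$. For $K\succ0$, $p_K$ is the density of $Z+\mathcal N(0,K)$. The *correlation graph* joins $a\ne b$ when $\Sigma_{ab}\ne0$.
- **Gaussians.** $\gamma$ is the standard Gaussian measure, and $\varepsilon\sim\gamma$ is independent of $Z$. The monic Hermite polynomials are $H_j$, and $H_\nu(w)=\prod_aH_{\nu_a}(w_a)$.
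- **Vector fields.** For a vector $a$, put $w_a=a\cdot w$ and $\partial_a=a\cdot\nabla$. Integer indices stand for basis vectors. Define
$$L_{ab}=w_a\partial_b-w_b\partial_a,\qquad D_{ab}(\phi)=\phi L_{ab}-(\partial_a\phi)\partial_b+(\partial_b\phi)\partial_a .$$
For orthonormal $a,b,c$ we have $[L_{ac},L_{cb}]=L_{ab}$. The $L_{ab}$ with $a,b\in E$ span $\mathfrak{so}(E)$. A field $v$ preserves $\gamma$ exactly when $\operatorname{div}v=w\cdot v$, and every $D_{ab}(\phi)$ does.
- **Parity.** A map or vector field is *odd* if $v(-w)=-v(w)$.

## 3. Methods

### 3.1. Background: multi-speed probability flow

Let $\mathcal K$ be the space of allowed noise covariances. For *block speeds*, we partition the coordinates, and $\mathcal K$ consists of the diagonal matrices that are constant on each block. For *general diffusion matrices*, it consists of all symmetric matrices.

Fix $0\prec K_0\prec K_1$ in $\mathcal K$. A *schedule* is a piecewise $C^1$ path $c$ in $\mathcal K$ from $K_0$ to $K_1$ with $\dot c\succeq0$. The variance-exploding model of [1] has $\dot c=\operatorname{diag}(\sigma^x(t)^2I,\sigma^y(t)^2I)$. The probability flow
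$$\dot z=-\tfrac12\,\dot c(t)\,\nabla\ln p_{c(t)}(z)\tag{1}$$
defines an encoder $\Phi_c$, which is a diffeomorphism pushing $p_{K_0}$ to $p_{K_1}$.

A *round trip* is a map $\Phi_{c'}^{-1}\circ\Phi_c$, where $c$ and $c'$ are schedules. Let $G$ be the group generated by round trips. Let $\overline G$ be the set of limits of its elements in $p_{K_0}$-probability. Every such limit preserves $p_{K_0}$.

**Theorem 1.** *For block speeds, $G$ is trivial if and only if the blocks of $Z$ are mutually independent.*

Appendix A.1 gives the proof.

### 3.2. Classification of round trips

For Gaussian data, (1) is linear, and so is every round trip. Bounded data behave very differently.

**Theorem 2.** *Let $n\ge5$, and suppose that either*

- *(a) every coordinate has its own speed and the correlation graph is connected, or*
- *(b) general diffusion matrices are allowed and $Z$ is not constant.*

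*If $Z$ and $-Z$ have the same law, then $\overline G$ is the set of all odd maps preserving $p_{K_0}$. Otherwise, $\overline G$ is the set of all maps preserving $p_{K_0}$.*

The proof is in Appendix A.4. The levels $K_0$ and $K_1$ may be arbitrarily close.

No weaker condition on $\Sigma$ alone would suffice in (a). If the graph is disconnected, the product of the marginals on its components has the same covariance, and its round trips act on each component separately.

### 3.3. Two speeds

Let $Z=(X,Y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}$, with one speed per block as in [1]. Rotate the two blocks separately so that $\mathbb E[XY^T]$ is diagonal, with entries $s_1,\dots,s_m$, where $m=\min(n_x,n_y)$.

**Assumption 1.** We have $m\ge4$, and $\sum k_js_j\ne0$ for all integers $k_j$ with $0<\sum|k_j|\le6$.

**Assumption 2.** For $1\le i<j<k\le4$, put $t=\mathbb E(Y_iX_jX_k,\ X_iY_jX_k,\ X_iX_jY_k)$, and define $t'$ by exchanging $X$ and $Y$. Then $\det(t,t',\omega)\ne0$ for all $\omega\in\{\pm1\}^3$.

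**Assumption 3.** The first basis vector is cyclic for each of $\mathbb E[Y_1XX^T]$ and $\mathbb E[X_1YY^T]$. Also, $\tau:=\mathbb E[|X|^2Y]\ne0$.

Assumption 1 holds for almost every cross-covariance. Once the bases are fixed, the other two assumptions exclude only proper algebraic sets of third moments.

**Theorem 3.** *Under Assumptions 1–3, the two-speed closure $\overline G$ is the set of all maps preserving $p_{K_0}$.*

Appendix A.5 contains the argument.

### 3.4. Consequences for the latent code

**Corollary 1.** *Assume the hypotheses of Theorem 2 or Theorem 3.*

1. *Let $f$ be measurable. If $f(\Phi_c(z_1),\dots,\Phi_c(z_N))$ is the same function, almost everywhere, for all schedules $c$, then $f$ is almost everywhere constant.*
2. *For each schedule $c$, the quadratic optimal transport map from $p_{K_0}$ to $p_{K_1}$ is an $L^2$ limit of maps $\Phi_c\circ g$ with $g\in G$.*

The first statement involves only ordinary monotone schedules. It applies to distances, angles and nearest-neighbour relations between codes. See Appendix A.6.

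## 4. Comparison with state-of-the-art

Albergo et al. [6] introduced flows indexed by several interpolation parameters and examined the effect of the path experimentally. Téllez et al. [7] study how to make such flows path-independent. Claustre et al. [8] show, for Gaussian data, that flows with matrix schedules can differ by a linear marginal-preserving component. Theorem 2 determines the full extent of path dependence for the flow (1).

The closest holonomy results are those of Abdelgalil and Georgiou [9] for optimal transport. They obtain the rotation group for Gaussians, and the identity component of the measure-preserving diffeomorphisms on compact manifolds. The latter result is exact and smooth, whereas ours is approximate. However, it allows loops in the infinite-dimensional space of all densities. Our loops stay in the finite-dimensional family $p_K$, which has only two parameters in Theorem 3. Controllability with finitely many vector fields is studied in [10, 11]. Here the fields are imposed by the data, and Theorem 2 has to handle every admissible distribution.

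Lavenant and Santambrogio [12] proved that the isotropic encoder need not be optimal. Corollary 1 shows that changes of speed can close this gap.

We borrow three classical ideas. Curvature generates holonomy (Ambrose–Singer), and analytic connections have locally determined holonomy (Nijenhuis); see [13]. Measure-preserving maps can be approximated by exchanging small cubes, as in Brenier and Gangbo [14]. We prove the versions we use.

## 5. Conclusions and future work

For bounded data with a connected correlation graph, coordinatewise changes of speed preserve only the distribution and, when it is present, central symmetry. Our results assume exact scores throughout the noise window and give no bound on the number of round trips. The conditions of Theorem 3 are only sufficient. We leave open the complete classification for two speeds, and for disconnected correlation graphs.

## A. Proofs

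### A.1. Curvature and independence

A *path* will mean a piecewise $C^1$ path of positive definite matrices in $\mathcal K$, with $\dot c\succeq0$ or $\dot c\preceq0$ on each piece. Equation (1) defines $\Phi_c$ for every path. The *window* is $\{K\in\mathcal K:K_0\preceq K\preceq K_1\}$, and $K_*$ is its midpoint.

**Lemma 1.** *If $c$ is a closed path in the window, based at $K_0$, then $\Phi_c\in G$.*

*Proof.* Let $E_K$ be the flow along the segment from $K_0$ to $K$. For an increasing piece $c'$ from $K$ to $K'$, the map $E_{K'}^{-1}\Phi_{c'}E_K$ is a round trip: extend both routes by the segment from $K'$ to $K_1$. Decreasing pieces give inverses of such maps. The product over all pieces is $\Phi_c$. ∎

Suppose two parameters $s,t$ of $K$ have velocity fields $V_s,V_t$. Their *curvature* is
$$R=\partial_sV_t-\partial_tV_s+[V_s,V_t].$$
The flow around a parameter square of side $h$ is $\mathrm{id}\pm h^2R+O(h^3)$, locally uniformly, with the sign set by the orientation.

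*Proof of Theorem 1.* If the blocks are independent, each follows its own equation, with its noise variance as time. The encoder then depends only on $K_0$ and $K_1$.

Conversely, let $G$ be trivial. By Lemma 1, all curvatures vanish at $K_*$. Take two blocks $x,y$ with noise variances $s,t$, and put $\ell=\ln p_K$. Then $V_s=-\frac12\nabla_x\ell$, $V_t=-\frac12\nabla_y\ell$ and $\partial_t\ell=\frac12(\Delta_y\ell+|\nabla_y\ell|^2)$. The $x$-component of the curvature is therefore
$$R^x=\tfrac14\big(\Delta_y\nabla_x\ell+\ell_{xy}\nabla_y\ell\big)=\frac{\operatorname{div}_y(p_K\,\ell_{xy})}{4p_K},$$
where $\ell_{xy}$ is the mixed Hessian. Since $Z$ is bounded, $\nabla\ell$ grows linearly and its derivatives are bounded. Integration by parts gives
$$\int R^x\cdot\nabla_x\ell\;p_K=-\tfrac14\int\|\ell_{xy}\|_F^2\,p_K .$$
Thus every mixed Hessian vanishes, and $p_{K_*}$ is a product over the blocks. Dividing characteristic functions by the Gaussian factor shows that the law of $Z$ is also a product. ∎

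### A.2. The Lie algebra of round trips

For $K=\Theta^{-2}$ with $\Theta=\operatorname{diag}(\theta)$, put $w=\Theta z$. By Tweedie's formula, (1) becomes
$$dw_a=m_a(\theta,w)\,d\theta_a,\qquad m(\theta,w)=\mathbb E[Z\mid\Theta Z+\varepsilon=w]=\frac{\mathbb E[Z\,\mathcal E]}{\mathbb E[\mathcal E]},\tag{2}$$
where
$$\mathcal E=e^{w\cdot\Theta Z-|\Theta Z|^2/2}=\sum_\nu\frac{\theta^\nu}{\nu!}Z^\nu H_\nu(w).$$
The function $m$ is bounded and jointly analytic, including at infinite noise, $\theta=0$.

Let $P_\theta$ be the flow of (2) along the segment from $0$ to $\theta$. It pushes $\gamma$ to the law of $\Theta Z+\varepsilon$. Write
$$\hat R_{ab}(\theta)=P_\theta^*\Big((\partial_{\theta_a}m_b)\partial_b-(\partial_{\theta_b}m_a)\partial_a+[m_a\partial_a,m_b\partial_b]\Big)$$
for the curvature pulled back to $\theta=0$.

Fix a path $c_0$ from $K_0$ to $I$. The diffeomorphism $\Psi=P_{(1,\dots,1)}^{-1}\Phi_{c_0}$ pushes $p_{K_0}$ to $\gamma$. **In A.2–A.5 we replace $G$ by $\Psi G\Psi^{-1}$.** If $Z$ is centrally symmetric, all these flows are odd, including $\Psi$.

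Call a map defined on a Borel set *approximable* if it is a limit in $\gamma$-measure, on that set, of elements of $G$. Limits in measure of approximable maps are approximable. So are compositions. Indeed, suppose $g_k\to\phi$ and $h_j\to\psi$. Then $h_jg_k\to h_j\phi$ by continuity of $h_j$. Also $h_j\phi\to\psi\phi$, because $\phi$ pushes the measure on its domain to at most $\gamma$.

Let $\mathfrak g$ be the set of smooth $\gamma$-preserving fields whose time-$t$ flows are approximable on their domains for all $t$.

**Lemma 2.**

1. *$\mathfrak g$ is a Lie algebra. It contains every smooth field that is a locally uniform limit of its elements.*
2. *If $\mathfrak{so}(E)\subset\mathfrak g$, then $\mathfrak g$ is invariant under $SO(E)$.*
3. *(Cancellation.) Let $v$ be a smooth $\gamma$-preserving field and $h\ne0$ a polynomial with $v(h)=0$. If $h^jv\in\mathfrak g$ for all $j\ge1$, then $v\in\mathfrak g$.*

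*Proof.* The product formulas for the flows of $u+v$ and $[u,v]$ converge uniformly on compact subsets of the limiting flow's domain. By Gronwall's inequality, so do the flows of fields converging locally uniformly to a smooth field. This proves 1, and 2 follows by conjugation.

For 3, Weierstrass approximation gives $\frac{h^2}{h^2+\eta}v\in\mathfrak g$ for $\eta>0$. Since $h$ is constant along trajectories, this field has the flow of $v$ with time multiplied by $h^2/(h^2+\eta)$. That factor tends to $1$ almost everywhere as $\eta\to0$. ∎

**Lemma 3.** *Suppose $\mathcal K$ contains the block-scalar matrices of a partition, and let $I,I'$ be two of its blocks. For every $\theta\ge0$ that is constant on blocks,*
$$\textstyle\sum_{a\in I,\,b\in I'}\hat R_{ab}(\theta)\in\mathfrak g .$$
*The Taylor coefficients of this field at $0$, in the block parameters, also lie in $\mathfrak g$.*

*Proof.* Let $c$ be any path starting at $K_*$, possibly leaving the window. Put $c_\lambda=K_*+\lambda(c-K_*)$ for $\lambda\in[0,1]$. At the endpoint of $c_\lambda$, take the curvature in two fixed positive semidefinite directions of $\mathcal K$. Pull it back along $c_\lambda$, then along the segment to $K_0$, and transfer it by $\Psi$. Call the result $\rho_\lambda$.

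For small $\lambda$, the path $c_\lambda$ stays in the interior of the window. Follow it, go around a small square, and return. By Lemma 1 this gives elements $\mathrm{id}\pm h^2\rho_\lambda+O(h^3)$ of $G$. Their $\lfloor t/h^2\rfloor$-th powers converge to the flow of $\pm\rho_\lambda$, so $\rho_\lambda\in\mathfrak g$.

The score is jointly analytic in $(K,z)$. Hence the integral of $\rho_\lambda$ against a compactly supported vector measure is analytic in $\lambda\in[0,1]$. If this integral vanishes for all small $\lambda$, it vanishes at $\lambda=1$. By Hahn–Banach, $\rho_1$ is a locally uniform limit of linear combinations of the $\rho_\lambda$ with $\lambda$ small. So $\rho_1\in\mathfrak g$.

Now choose $c$ to return to $K_0$, follow $c_0$, and then follow the $\theta$-segments from $(1,\dots,1)$ to $(\eta,\dots,\eta)$ to $\theta+(\eta,\dots,\eta)$. Take the directions corresponding to the block parameters of $I$ and $I'$, and let $\eta\to0$. Smoothness of (2) gives the first claim. The Taylor coefficients are locally uniform limits of one-sided difference quotients. ∎

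Define the *weight* of a product of moments of $Z$ to be the sum of their orders.

**Lemma 4.** *The Taylor coefficients of $P_\theta$, $P_\theta^{-1}$ and $\hat R_{ab}(\theta)$ are polynomials in $w$ and in the moments of $Z$. In degree $j$, they have weight $j$, $j$ and $j+2$, respectively. The coefficient of $\theta^\nu/\nu!$ in $\hat R_{ab}$ is*
$$\mathbb E[Z_aZ_bZ^\nu]\,D_{ab}(H_\nu)+\text{terms containing products of two or more moments}.\tag{3}$$

*Proof.* By (2), the coefficient of $\theta^\nu/\nu!$ in $m_b$ has weight $|\nu|+1$. It equals $\mathbb E[Z_bZ^\nu]H_\nu$ plus products. Solving (2) degree by degree gives the claims about weights. The bracket and the pullback in $\hat R_{ab}$ add only products. What remains is $\mathbb E[Z_aZ_bZ^\nu]\,(H_{\nu+e_a}\partial_b-H_{\nu+e_b}\partial_a)$, which is the first term of (3). ∎

### A.3. From rotations to all measure-preserving maps

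Throughout this subsection, $n\ge5$.

**Lemma 5.** *A homogeneous polynomial field $v$ of degree $j+1$ with $w\cdot v=\operatorname{div}v=0$ is a linear combination of fields $w_c^jL_{ab}$ with $a,b,c$ orthonormal.*

*Proof.* These fields have the stated properties. Suppose $v$ is orthogonal to all of them for the inner product $\langle u,v\rangle=\sum_iu_i(\partial)v_i$. We have
$$\langle w_c^jL_{ab},v\rangle=j!\,(\partial_av_b-\partial_bv_a)(c).$$
So $v$ defines a closed one-form on the unit sphere, and is the gradient of a function there. This function is harmonic because $\operatorname{div}v=0$. It is therefore constant, and $v=0$. ∎

For a function $\xi$ of one variable, put $\psi(t)=t\xi(t)-\xi'(t)$. For orthonormal $a,b$, define
$$F^\xi_{ab}=D_{ab}(\xi(w_a))=\psi(w_a)\partial_b-w_b\xi(w_a)\partial_a .$$
Its divergence is $-w_b\xi'(w_a)$.

**Lemma 6.** *Suppose $\mathfrak g$ contains $\mathfrak{so}(n)$ and $F_{12}^\xi$ for some non-constant polynomial $\xi$. Then it contains $D_{ab}(\phi)$ for every smooth even $\phi$.*

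*Proof.* We use rotation invariance throughout. Rotation by $\pi$ in the first two coordinates replaces $\xi(t)$ by $\xi(-t)$. We may thus assume that $\xi$ is even or odd, of degree $d\ge1$.

*Step 1: divergence-free fields.* Let $\mathcal A$ be the set of smooth functions $\phi(w_1,w_2)$ with $\phi L_{34}\in\mathfrak g$. It contains $1$ and is rotation invariant. It is an algebra, since $[\phi L_{35},\tilde\phi L_{54}]=\phi\tilde\phi L_{34}$. A direct calculation gives
$$[F^\xi_{13},F^\xi_{14}]=-(\xi\psi')(w_1)\,L_{34},$$
so $\mathcal A$ contains a polynomial in $w_1$ of degree $2d$.

Put $\zeta=w_1+iw_2$. The angular Fourier components of this polynomial at frequencies $2d$ and $2$ are a nonzero multiple of $\zeta^{2d}$ and $q(|\zeta|^2)\zeta^2$, where $q\ne0$ is a real polynomial. Their real and imaginary parts lie in $\mathcal A$. The first gives $|\zeta|^{4d}\in\mathcal A$, and then every smooth radial function by Weierstrass approximation. Cancelling $q(|\zeta|^2)$ in the second gives $w_1^2-w_2^2\in\mathcal A$.

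Hence $w_1^2$ and all its powers lie in $\mathcal A$. By Lemma 5, $\mathfrak g$ contains every odd $\gamma$-preserving polynomial field with zero divergence.

*Step 2: the remaining fields.* Let $\mathcal D$ be the space of divergences of odd polynomial fields in $\mathfrak g$. By Step 1, an odd $\gamma$-preserving polynomial field lies in $\mathfrak g$ whenever its divergence lies in $\mathcal D$.

We use the identity $\operatorname{div}[u,v]=u(\operatorname{div}v)-v(\operatorname{div}u)$. It shows that $\mathcal D$ is stable under $\phi L_{ab}$, for every even polynomial $\phi$ that does not depend on $w_a,w_b$. It also shows that the odd field $[F^\xi_{13},F^\xi_{21}]$ has divergence $w_3\chi$, where
$$\chi=\xi(w_1)\xi'(w_2)+\xi''(w_1)\psi(w_2).$$
The polynomial $\chi$ is odd. It is nonzero, as its leading term in $w_1$ shows.

Put $h=w_1\chi$. Applying $h^{j-1}w_1w_4L_{53}$ to $w_3\chi$ gives $h^jw_4w_5\in\mathcal D$. Thus $h^jF^{t^2}_{45}\in\mathfrak g$ for all $j\ge1$. Cancellation gives $F^{t^2}_{45}\in\mathfrak g$, so $w_4w_5\in\mathcal D$. For even $j\ge2$, applying $w_4^{j-2}L_{35}$ gives $w_4^{j-1}w_3\in\mathcal D$, so $F^{t^j}_{43}\in\mathfrak g$.

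Finally, even polynomials are spanned by powers $w_c^j$ with $j$ even and $c$ a unit vector. Expanding $a,b$ in an orthonormal basis containing $c$ writes $D_{ab}(w_c^j)$ in terms of fields already obtained. Polynomial approximation in $C^1_{\rm loc}$ completes the proof. ∎

**Lemma 7.** *Suppose $D_{ab}(\phi)\in\mathfrak g$ for all $a,b$ and all smooth even $\phi$. Then $\overline G$ contains every odd $\gamma$-preserving map. If some field in $\mathfrak g$ is not odd, then $\overline G$ contains every $\gamma$-preserving map.*

*Proof.* The coordinatewise Gaussian distribution function, rescaled to be odd, identifies $\gamma$ with the uniform measure on $(-1,1)^n$. The fields $D_{ab}(\phi)$ become the Hamiltonian fields in the coordinate plane $(a,b)$. Divide $(-1,1)^n$ into $(2M)^n$ equal cubes. Say that a permutation of the cubes is *realized* if some approximable map induces it, up to null sets. The realized permutations form a group.

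*Step 1: exchanging cubes.* Two adjacent cubes $Q,Q'$ are exchanged by a half-turn of a planar rectangle, with the other coordinates fixed. Fill almost all of the rectangle with nested, smooth, centrally symmetric convex curves. Take a Hamiltonian equal to half the enclosed area, flattened near the centre and cut off near the boundary of $Q\cup Q'$. Outside a set of small measure, its orbits have period $2$, so its time-one map is the half-turn.

Adding the mirror image makes the Hamiltonian even. Hence the half-turn together with its mirror image is approximable, and $(Q\ Q')(-Q\ {-Q'})$ is realized.

This extends to all $Q'\ne\pm Q$. Choose a coordinate in which the centres of $Q$ and $Q'$ are not opposite. Join the cubes by changing one coordinate at a time, taking the chosen coordinate neither first nor last. The resulting chain contains no antipodal pair, so adjacent exchanges along it produce the required permutation. These permutations generate every permutation commuting with negation, up to the exchange of one prescribed pair $\pm Q$.

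*Step 2: approximating a map.* Let $S$ preserve the measure, and let $B_i$ be the cells of a coarse grid. Choose compact sets $C_i\subset S^{-1}B_i$ of measure slightly less than that of $B_i$. On a fine enough refinement, no cube meets two of the $C_i$, and fewer cubes meet $C_i$ than lie in $B_i$. So some permutation sends the cubes meeting $C_i$ into $B_i$, for every $i$. If $S$ is odd, all choices can be made to commute with negation.

Any map inducing this permutation, even with two cubes exchanged, is within the coarse mesh of $S$ outside a set of small measure. This proves the first claim.

*Step 3: breaking the symmetry.* If some field in $\mathfrak g$ is not odd, then some $g\in G$ is not odd. Put $\iota=-\mathrm{id}$ and $\iota'=g^{-1}\iota g\ne\iota$. Each has only one fixed point, so there is a ball $B$ with $B$, $\iota B$ and $\iota'B$ pairwise disjoint.

On a fine grid, take three consecutive cubes in $B$. Let $S$ and $T$ be the half-turns exchanging the first two and the last two, extended by the identity. The involution $S\iota S\iota$ is odd. The involution $T\iota'T\iota'$ is conjugate by $g$ to an odd map. Both are therefore approximable. Their commutator equals that of $S$ and $T$, and it induces a 3-cycle.

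Conjugating by the permutations of Step 1 gives every 3-cycle containing no antipodal pair. These generate the alternating group. Step 2 now applies to every measure-preserving map. ∎

### A.4. Classification of round trips

*Proof of Theorem 2.* Equation (1) is covariant under $z\mapsto Az$, $K\mapsto AKA^T$. In case (b), choose an invertible $A$ whose rows are all close to one vector $u$ with $u^T\Sigma u>0$. Then $A\Sigma A^T$ has no zero entry. In both cases we may therefore assume that the correlation graph is connected and that $\mathcal K$ contains all diagonal matrices.

*Step 1: rotations.* By Lemmas 3 and 4, $\hat R_{ab}(0)=\Sigma_{ab}L_{ab}\in\mathfrak g$. Brackets along the edges of the graph give $\mathfrak{so}(n)\subset\mathfrak g$.

*Step 2: a nonlinear field.* Take any edge, labelled $\{1,2\}$, and put $\theta=\alpha e_1$. Then $m$ depends only on $(\alpha,w_1)$, and $P_\theta$ acts only on $w_1$, by a map $P_\alpha$. Moreover $\partial_{\theta_2}m_1$ is $w_2$ times a function of $(\alpha,w_1)$. With $M_\alpha(t)=m_2(\alpha,P_\alpha(t))$, it follows that
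$$\hat R_{12}(\alpha e_1)=(\partial_\alpha M_\alpha)(w_1)\,\partial_2-w_2\,\xi_\alpha(w_1)\,\partial_1\tag{4}$$
for some analytic $\xi_\alpha$ with $\xi_0=\Sigma_{12}\ne0$. Since this field preserves $\gamma$, it equals $F_{12}^{\xi_\alpha}$, and $\partial_\alpha M_\alpha=t\xi_\alpha-\xi_\alpha'$.

Suppose every Taylor coefficient of $\xi_\alpha$ in $\alpha$ were constant in $t$. By analyticity, each $\xi_\alpha$ would be constant, and $M_\alpha(t)=t\int_0^\alpha\xi_s\,ds$. For small $\alpha>0$ this is unbounded, which is impossible because $Z_2$ is bounded. So some Taylor coefficient is a non-constant polynomial $\xi$, and $F_{12}^\xi\in\mathfrak g$.

By Lemmas 6 and 7, $\overline G$ contains all odd $\gamma$-preserving maps. If $Z$ is centrally symmetric, every element of $G$ is odd, and the theorem follows in that case.

*Step 3: detecting asymmetry.* Suppose $Z$ is not centrally symmetric. By Lemma 7, it suffices to find a field in $\mathfrak g$ that is not odd. Assume there is none.

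A bounded law is determined by its moments, so there is a least odd $k\ge3$ for which some moment of order $k$ is nonzero. Every product of two or more moments with odd weight at most $k$ vanishes. For $|\nu|=k-2$, (3) therefore reduces to $\mathbb E[Z_aZ_bZ^\nu]D_{ab}(H_\nu)$. This field is even, so it must be zero. Thus all moments of order $k$ that involve two different coordinates vanish.

After relabelling, $\mu_k:=\mathbb EZ_1^k\ne0$ and $\Sigma_{12}\ne0$. By (4) and $M_0=0$, the function $M_\alpha$ is odd for $\alpha\ge0$. Put $f_\alpha=H_{k-1}\circ P_\alpha^{-1}$. Since $H_{k-1}$ is even,
$$0=\mathbb E[M_\alpha(\varepsilon_1)H_{k-1}(\varepsilon_1)]=\mathbb E[Z_2f_\alpha(\alpha Z_1+\varepsilon_1)]=\sum_{j\ge0}\frac{\alpha^j}{j!}\,\mathbb E[Z_2Z_1^j]\int f_\alpha H_j\,d\gamma .\tag{5}$$
The $\alpha$-derivatives of $f_\alpha$ grow polynomially, so we may expand $f_\alpha$ in $L^2(\gamma)$.

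The terms of (5) with even $j\le k-1$ vanish, because their moments do. The terms with $j\ge k+1$ total $O(\alpha^{k+2})$, because $f_0=H_{k-1}$ is orthogonal to $H_{k+1}$. The remaining terms have odd $j$ and see only the odd part of $f_\alpha$.

From (2), $P_{-\alpha}(-t)=-P_\alpha(t)$, so $f_{-\alpha}(-t)=f_\alpha(t)$. The part of $f_\alpha$ that is odd in $t$ thus consists of the odd powers of $\alpha$. By their weights, those below $\alpha^k$ vanish. The coefficient of $\alpha^k$ in $P_\alpha$ is $\mu_kH_{k-1}/k!$. Hence the odd part of $f_\alpha$ is
$$-\frac{\alpha^k\mu_k}{k!}H_{k-1}H_{k-1}'+O(\alpha^{k+2}).$$
Since $\int tH_{k-1}H_{k-1}'\,d\gamma=(k-1)(k-1)!$, equation (5) becomes
$$0=-\tfrac{k-1}{k}\,\Sigma_{12}\,\mu_k\,\alpha^{k+1}+O(\alpha^{k+2}),$$
a contradiction. ∎

### A.5. Two speeds

**Lemma 8.** *Let $a,b,c,d$ be orthonormal. If $w_aL_{bc}$, $w_aL_{cd}$ and $w_aL_{db}$ lie in $\mathfrak g$, then so does $w_a^jL_{bc}$ for every $j\ge0$.*

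*Proof.* Repeated brackets give all $j\ge1$, and cancellation gives $j=0$. ∎

*Proof of Theorem 3.* Let $e_j$ and $f_j$ be the basis vectors of the two blocks, and let $\Pi_j=\operatorname{span}(e_j,f_j)$. Since $Z$ is centred, the products in (3) vanish for $|\nu|\le1$. So $\mathfrak g$ contains
$$J=\sum_js_jL_{e_jf_j},\qquad U=\sum_{i,j,k}\mathbb E[X_iX_jY_k]\,w_{e_i}L_{e_jf_k}-\partial_\tau,$$
and the field $U'$ obtained from $U$ by exchanging the blocks.

*Step 1: rotations of six coordinates.* For $c\in\mathbb C^3$, put
$$T(a_1,a_2,a_3;c)=c_1w_{a_2}w_{a_3}\partial_{a_1}+c_2w_{a_1}w_{a_3}\partial_{a_2}+c_3w_{a_1}w_{a_2}\partial_{a_3}.$$
Let $c^j$ have entry $2$ in position $j$ and $-1$ elsewhere. The terms of $U$ with one index in each of $\Pi_1,\Pi_2,\Pi_3$ are
$$t_1T(f_1,e_2,e_3;c^1)+t_2T(e_1,f_2,e_3;c^2)+t_3T(e_1,e_2,f_3;c^3).$$
Put $u_j^\pm=(e_j\mp if_j)/2$, so that $e_j=u_j^++u_j^-$ and $f_j=i(u_j^+-u_j^-)$.

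The operator $\operatorname{ad}J$ is diagonalizable on complex fields of degree at most two. Its eigenvalues are $i$ times sums of three elements of $\{0,\pm s_1,\dots,\pm s_m\}$. By Assumption 1, the eigenspace for $-i(\omega_1s_1+\omega_2s_2+\omega_3s_3)$ consists exactly of the fields $T(u_1^{\omega_1},u_2^{\omega_2},u_3^{\omega_3};c)$. The projections of $U$ and $U'$ onto it lie in $\mathfrak g\otimes\mathbb C$ and have, respectively,
$$c=i\sum_j\omega_jt_jc^j,\qquad c=-\omega_1\omega_2\omega_3\sum_j\omega_jt_j'c^j .$$
The only linear relation among the $c^j$ is $\sum c^j=0$. By Assumption 2, these two vectors therefore span the plane $c_1+c_2+c_3=0$.

Combining all signs $\omega$, we get $w_aL_{bc}\in\mathfrak g$ whenever $a,b,c$ lie in three different planes among $\Pi_1,\Pi_2,\Pi_3$. The same argument applies to any three of $\Pi_1,\dots,\Pi_4$. Lemma 8 with $a\in\Pi_4$, followed by brackets, gives $\mathfrak{so}(\Pi_1+\Pi_2+\Pi_3)\subset\mathfrak g$.

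*Step 2: all rotations.* Let $E\supset\Pi_1+\Pi_2+\Pi_3$ be a maximal subspace with $\mathfrak{so}(E)\subset\mathfrak g$. By rotation and Lemma 8, $w_a^jL_{bc}\in\mathfrak g$ for all orthonormal $a,b,c\in E$ and all $j\ge0$.

Let $U(\cdot,\cdot)$ be the polarization of the quadratic part of $U$. We claim that $U(a,b)\in E$ for all orthogonal $a,b\in E$.

The quadratic part of $U$ is tangent to spheres. Its terms with exactly two indices in $E$ therefore have the form
$$\sum_r\big[(w^TS_rw)\,\partial_r-w_r\,((S_r+A_r)w)\cdot\nabla\big].$$
Here $r$ runs over an orthonormal basis of $E^\perp$, and $S_r$ and $A_r$ are symmetric and antisymmetric operators on $E$. If the claim fails, some $S_r$ has a nonzero traceless part.

The traceless symmetric operators form an absolutely irreducible $SO(E)$-module. Since $\dim E\ge6$, this module does not occur in $\mathbb R$, $E$, $\Lambda^2E$ or $E^{\otimes3}$. Project $U$ onto its isotypic component and take an irreducible submodule of the module this projection generates. We obtain a unit vector $r\in E^\perp$ such that $(w^TSw)\partial_r-w_r(Sw)\cdot\nabla\in\mathfrak g$ for all traceless symmetric $S$. In particular,
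$$v=w_aL_{br}+w_bL_{ar}\in\mathfrak g\quad\text{for all orthonormal }a,b\in E.$$

For orthonormal $a,b,c,d,e\in E$, we have
$$[v,w_aL_{cd}]=-w_bw_rL_{cd},\qquad[w_bw_rL_{cd},w_b^jL_{de}]=w_b^{j+1}w_rL_{ce}.$$
Cancelling $w_b$ and rotating gives $w_rL_{ab}\in\mathfrak g$. The identity $w_aL_{br}-w_bL_{ar}=-w_rL_{ab}$ then gives $w_aL_{br}\in\mathfrak g$. By Lemma 8, $L_{br}\in\mathfrak g$ for all $b\in E$. This contradicts maximality and proves the claim.

For $u$ in the first block, $U(u,f_1)=-\frac12\mathbb E[Y_1XX^T]u$. Since $e_1,f_1\in E$, the claim and Assumption 3 show that $E$ contains the first block. The same argument with $U'$ shows that it contains the second. Thus $E=\mathbb R^n$.

*Step 3: conclusion.* The terms of $U$ with $i\ne j$ now lie in $\mathfrak g$. For $i\ne1$, put $a=(e_i+e_1)/\sqrt2$ and $b=(e_i-e_1)/\sqrt2$. Then
$$w_{e_i}L_{e_if_k}-w_{e_1}L_{e_1f_k}=w_aL_{bf_k}+w_bL_{af_k}\in\mathfrak g .$$
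Subtracting such fields from $U$ leaves $w_{e_1}L_{e_1\tau}-\partial_\tau$. Since $\tau\ne0$, this is a nonzero multiple of a rotation of $F^\xi_{12}$ with $\xi(t)=t$. It is not odd, so Lemmas 6 and 7 complete the proof. ∎

### A.6. Consequences for the latent code

*Proof of Corollary 1.* For the first statement, fix a schedule $c$ and put $\tilde f=f\circ(\Phi_c,\dots,\Phi_c)$. This function is invariant under the diagonal action of the maps $\Phi_c^{-1}\Phi_{c'}$, which generate $G$. By Lusin's theorem, invariance passes to $\overline G$.

In the cube coordinates of Lemma 7, $\overline G$ contains the odd map $u\mapsto3u\pmod2$. This map is mixing, so its $N$-fold product is ergodic. Hence $\tilde f$, and therefore $f$, is almost everywhere constant.

For the second statement, let $T$ be the optimal map. Then $\Phi_c^{-1}T$ preserves $p_{K_0}$. If $Z$ is centrally symmetric, $T$ is odd by uniqueness, and so is $\Phi_c^{-1}T$. In every case, there are $g_j\in G$ with $\Phi_cg_j\to T$ in probability. All these maps push $p_{K_0}$ to $p_{K_1}$, so their squared norms are uniformly integrable. The convergence therefore holds in $L^2$. ∎
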